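# Implicit Stochastic Gradient Steps Are Nearly Sample-Optimal in Every Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The performance of stochastic gradient descent depends on the inner product, and a good one is rarely known. This paper shows that, for convex sampled functions, such knowledge is worth only logarithmic factors in sample size and accuracy. A single method, which averages implicit steps with geometrically decreasing step sizes, attains up to these factors the minimax error of *every* family of convex functions, provided the competing methods must also handle a known linear term. A corresponding comparison holds for each individual problem. The proof identifies one norm-free quantity, the bias of the empirical minimum, that bounds the error of this method from above and the error of all methods from below.

## 1. Introduction

Stochastic optimization asks for a minimizer of
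$$F(w)=\int_\Omega f_\xi(w)\,dP(\xi)$$
when only independently sampled functions $f_{\xi_1},f_{\xi_2},\dots$ are available. To run stochastic gradient descent (SGD), one has to choose step sizes and an inner product, that is, a preconditioner. Köhne, Kreis, Schiela and Herzog (2023) adapt the step sizes in a general Hilbert space. The inner product remains an input, and the constants in their convergence theorem depend on it.

We ask how many samples are lost by not knowing the right inner product. More generally, we ask what is lost by knowing nothing about the sampled functions except their convexity.

### 1.1. Known Strategies for Choosing the Geometry

#### 1.1.1. Preconditioning and Mirror Descent

Mirror descent (Nemirovski and Yudin, 1983) requires a potential fitted to the problem class. In online learning with Lipschitz losses, a nearly optimal potential exists (Srebro, Sridharan and Tewari, 2011). Sridharan (2012) proves a statistical counterpart under additional assumptions on the space. Lawrence et al. (2025) adapt to a short, fixed list of norms.

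#### 1.1.2. Empirical Risk Minimization

Minimizing the sample mean requires no geometry. However, it can need a number of samples proportional to the dimension on problems where SGD does not (Feldman, 2016; Carmon, Livni and Yehudayoff, 2023). Regularization repairs this when the regularizer matches the norm in which the gradients are controlled (Shalev-Shwartz et al., 2010; Liu and Tong, 2024).

#### 1.1.3. Instance-Dependent Methods

For smooth, strongly convex problems, the optimal error on an individual instance is known asymptotically (Duchi and Ruan, 2021). Finite-sample results cover least squares (Jain et al., 2018), generalized linear prediction (Chen, Ding and Fang, 2026), and objectives with Lipschitz Hessian (Jiang and Pananjady, 2026). These methods are computationally cheap, but their sample requirements grow polynomially with the condition number in the inner product used.

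#### 1.1.4. Proximal Continuation

Geometrically increasing regularization has been used to obtain small gradients (Allen-Zhu, 2018), privacy (Feldman, Koren and Talwar, 2020), and high confidence (Davis et al., 2021). Our algorithm combines this device with the averaging of independent empirical minimizers (Zhang, Duchi and Wainwright, 2013). Neither ingredient is new, but the analyses just cited measure the noise in the norm used by the algorithm.

### 1.2. Variance and Optimism

Köhne et al. estimate the local variance from an overfitting effect. After a step of size $\alpha$, the sample that produced the step reports a lower value than a fresh sample. The expected difference is about $\alpha$ times the variance.

We use the same effect for a batch and for arbitrarily long steps. It then becomes the *optimism* of the empirical minimum, $\min F-\mathbb E\min\widehat F_m$, which involves no norm.

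This quantity is familiar from stochastic programming (Mak, Morton and Wood, 1999) and from lower bounds on online regret (Abernethy et al., 2009). Shalev-Shwartz et al. (2010) show that it tends to zero on learnable problems, with a polynomial loss in the sample size.

### 1.3. Our Contribution

Let $\mathcal F$ be any family of convex functions on a bounded convex set. Let $\mathcal E_n(\mathcal F)$ be the minimax error of methods that know $\mathcal F$, receive $n$ samples, have unlimited computing power, and must minimize the mean plus a known linear term. Our main result, Theorem 3.4, states that one method, which does not depend on $\mathcal F$, achieves
$$\mathbb E F(\widehat w)-\min F\le 2J\,\mathcal E_n(\mathcal F)+\varepsilon\qquad\text{with } O(Jn)\text{ samples}.$$
Here $J=O(\log(GR/\varepsilon))$, where $G$ and $R$ are crude bounds on the Lipschitz constant and the diameter in an arbitrary inner product. For $[0,1]$-valued functions in dimension $d$, one can take $J=O(\log(d/\varepsilon))$ without a Lipschitz assumption.

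To our knowledge, no method was known to be nearly optimal for all families at once. We also obtain the following results.

- The optimism characterizes $\mathcal E_n(\mathcal F)$ up to the factors $J$ (Corollary 3.6).
- For every set of admissible gradients, convex losses are as easy as linear ones up to the same factors (Corollary 4.2). On the unit ball of a given separable Banach space, the factors can be removed (Theorem 4.5).
- If $F$ is strongly convex in an unknown norm, the method matches the usual sample bounds for that norm up to a squared logarithm. This holds with and without noise at the minimizer (Theorem 4.4).

These results count samples. Each sampled function is evaluated repeatedly, and we make no optimality claim for the number of gradient evaluations.

### 1.4. Outline

Section 2 defines the optimism and the benchmarks. Section 3 contains the algorithm, the lower bound, and the main theorem. Section 4 estimates the optimism in concrete settings, and Section 5 comments on implementation. Auxiliary proofs are collected in Appendix A.

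## 2. Problem Setting

Let $X$ be a separable real Hilbert space with dual $X^*$, and let $W\subset X$ be nonempty, closed and convex.

**Definition 2.1.** A *convex stochastic optimization problem* (SOP) $(f_\xi,\Omega,P)$ consists of continuous convex functions $f_\xi\colon W\to\mathbb R$ with the following properties.

1. The map $\xi\mapsto f_\xi(w)$ is integrable for each $w$. The mean $F$ is continuous and attains its minimum $F_\star$ at some $w^\star$.
2. We have $f_\xi(w)\ge-a_\xi-b_\xi\|w\|_X$ with $a\in L^1(P)$ and $b\in L^2(P)$.

We write $D(w)=F(w)-F_\star$. The mean of $m$ independent sampled functions is $\widehat F_m$. Minima are taken over $W$.

An *offset* is either a proximal term
$$r_{\alpha,w}(x)=\frac{\|x-w\|_X^2}{2\alpha}\qquad(\alpha>0,\ w\in W)$$
or, if $W$ is bounded, a linear term $\ell\in X^*$. For every offset $r$, the minimum of $\widehat F_m+r$ is attained and, by the second property, integrable. We measure progress by the gap of the Moreau envelope,
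$$M_\alpha(w)=\min(F+r_{\alpha,w})-F_\star\ge0 .$$

**Definition 2.2.** The *optimism* of a batch of size $m$ is
$$B_m(r)=\min(F+r)-\mathbb E\min(\widehat F_m+r)\ge 0 .$$
For bounded $W$, we set $\beta_m=\sup_{\ell\in X^*}B_m(\ell)$.

The number $\beta_m$ does not change when the inner product is replaced by an equivalent one.

A *method with $n$ samples* is a measurable, possibly randomized map $A$ from $n$ sampled functions to $W$. If these are drawn from a distribution $Q$ with mean $F_Q$, we write
$$\operatorname{err}(A,Q,r)=\mathbb E\,(F_Q+r)(A)-\min(F_Q+r).$$

**Definition 2.3.** The following infima range over all methods with $n$ samples.

1. For bounded $W$ and a family $\mathcal F$ of continuous convex functions, the *minimax error* is
$$\mathcal E_n(\mathcal F)=\sup_{\ell\in X^*}\ \inf_A\ \sup_Q\ \operatorname{err}(A,Q,\ell),$$
where $Q$ ranges over the finitely supported distributions on $\mathcal F$.
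2. For a single SOP, let $m=1000n$. Draw $\xi_1,\dots,\xi_m\sim P$ independently, and draw an independent vector $p$ uniformly from the probability simplex. Put $Q=\sum_i p_i\delta_{\xi_i}$. The *local error* is
$$\mathcal E_n(P,r)=\inf_A\ \mathbb E_Q\operatorname{err}(A,Q,r).$$

The random measure $Q$ is the Bayesian bootstrap (Rubin, 1981) of a large sample. The competitor in the second item may depend on $P$ and $r$. It therefore knows its problem in advance, up to the fluctuations of $1000n$ samples. If all $f_\xi$ belong to $\mathcal F$, then
$$\mathcal E_n(P,\ell)\le\mathcal E_n(\mathcal F).\tag{2.1}$$

### 2.1. Variance Bounds in an Unknown Norm

Suppose that $W=X$, that the $f_\xi$ are differentiable with $F'=\mathbb Ef'_\xi$, and that $F$ is $\mu$-strongly convex and $L$-smooth. Put $\kappa=L/\mu$. We say that the SOP has *hidden constants* $V_0\ge0$ and $V_1\ge1$ if $F$ is $1$-strongly convex in some equivalent norm $\|\cdot\|$ and
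$$\mathbb E\|f_\xi'(w)-F'(w)\|_*^2\le V_0+V_1D(w)\qquad\text{for all }w.\tag{2.2}$$
This norm is unknown to the method and need not come from an inner product.

For example, suppose that in some inner product $H$ the mean is $\mu_H$-strongly convex and all samples are $L_H$-smooth. The adapted variance bound in Köhne et al. (2023) then gives $V_1=4L_H/\mu_H$ and $V_0=2\,\mathbb E\|f'_\xi(w^\star)\|_{H^{-1}}^2/\mu_H$.

### 2.2. Problems Arising

Two obstructions determine the form of our results. First, the linear term cannot simply be dropped from the benchmark.

**Proposition 2.4.** Let $W=[-1,1]^d$ and $\mathcal F_s=\{x\mapsto-s_ix_i: i\le d\}$ for $s\in\{\pm1\}^d$. Without linear terms, each $\mathcal F_s$ has minimax error zero. Yet every method with at most $d/2$ samples has error at least $1/2$ for the uniform distribution on some $\mathcal F_s$.

*Proof.* The point $s$ minimizes every member of $\mathcal F_s$. If $s$ is uniformly random, each unseen coordinate contributes $1/d$ to the expected error. ∎

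Second, knowledge of the norm can save a logarithmic factor.

**Proposition 2.5.** Let $k\ge2$ and $d\ge256$. For every method with at most $\frac k4\log d$ samples, there is a quadratic SOP on $\mathbb R^d$ with $\kappa\le16d$ and hidden constants $V_0=0$, $V_1=2k$ on which $\mathbb ED(\widehat w)\ge D(0)/4$. On the same SOP, $N$ steps of suitably preconditioned SGD from $0$ give an expected gap of at most $(1-1/k)^ND(0)$.

*Proof.* See Appendix A. ∎

## 3. Implicit Steps and Convergence to Optimality

An implicit step of size $\alpha$ minimizes the sampled objective plus $r_{\alpha,w}$. It is well defined for every $\alpha$, so we can begin with a very large step size.

**Algorithm 1** (averaged implicit SGD).

*Require:* $w_0\in W$, $\alpha_0>0$, a batch size $m$, and integers $K\ge2$, $J\ge1$.

For $j=0,\dots,J-1$:

1. Draw $K$ fresh batches of size $m$, with means $\widehat F^{(1)},\dots,\widehat F^{(K)}$.
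2. Compute $y^{(k)}=\arg\min(\widehat F^{(k)}+r_{\alpha_j,w_j})$ for $k=1,\dots,K$.
3. Set $w_{j+1}=\frac1K\sum_ky^{(k)}$ and $\alpha_{j+1}=\alpha_j/K$.

The algorithm uses $mKJ$ samples.

### 3.1. Descent Analysis

An empirical minimizer may overfit badly. The first lemma shows that the gap at its *mean* is controlled by the optimism.

**Lemma 3.1.** Let $W$ be bounded, and let $y$ be a $W$-valued random variable that may depend on the batch. Then
$$F(\mathbb Ey)\le\mathbb E\widehat F_m(y)+\beta_m .$$

*Proof.* Let $c-\ell$ be a continuous affine minorant of $F$ on $W$, so that $\min(F+\ell)\ge c$. Then
$$\mathbb E\widehat F_m(y)+\ell(\mathbb Ey)\ge\mathbb E\min(\widehat F_m+\ell)\ge c-\beta_m .$$
The supremum of $c-\ell(\mathbb Ey)$ over all such minorants equals $F(\mathbb Ey)$. ∎

The mean is not available to the algorithm. However, averaging $K$ copies divides the variance by $K$, which exactly compensates for dividing the step size by $K$.

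**Lemma 3.2.** Let $w^+$ result from one iteration of Algorithm 1 at a fixed pair $(w,\alpha)$.

1. If $W$ is bounded, then $\mathbb EM_{\alpha/K}(w^+)\le M_\alpha(w)+\beta_m$.
2. In general, $\mathbb EM_{\alpha/K}(w^+)\le M_\alpha(w)+K\,B_m(r_{\alpha,w})$.

*Proof.* Write $r=r_{\alpha,w}$ and $y=\arg\min(\widehat F_m+r)$.

(1) Let $\bar y=\mathbb Ey$. By independence,
$$K\,\mathbb E\|w^+-\bar y\|_X^2=\mathbb E\|y-\bar y\|_X^2\le\mathbb E\|y-w\|_X^2 .$$
We insert $\bar y$ into the minimum defining $M_{\alpha/K}(w^+)$ and apply Lemma 3.1:
$$\mathbb EM_{\alpha/K}(w^+)\le D(\bar y)+\mathbb E\,r(y)\le\mathbb E\min(\widehat F_m+r)-F_\star+\beta_m\le M_\alpha(w)+\beta_m .$$

(2) Let $u=\arg\min(F+r)$. Strong convexity of $\widehat F_m+r$ gives
$$\frac1{2\alpha}\mathbb E\|y-u\|_X^2\le\mathbb E\big[(\widehat F_m+r)(u)-(\widehat F_m+r)(y)\big]=B_m(r).$$
By convexity, the same bound holds with $w^+$ in place of $y$. As in Davis et al. (2021), we now use
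$$M_{\alpha/K}(w^+)\le D(u)+\frac K{2\alpha}\|w^+-u\|_X^2$$
together with $D(u)\le M_\alpha(w)$. ∎

### 3.2. A Lower Bound for All Methods

Next we show that the optimism is also a lower bound for the local error.

**Theorem 3.3.** For every SOP, every offset $r$, and every $n\ge1$,
$$B_{1000n}(r)\le2\,\mathcal E_n(P,r).$$

*Proof.* Put $m=1000n$ and let $u$ minimize $F+r$. For a nonnegative combination $\nu$ of $P$ and finitely many point masses, define
$$\phi(\nu)=\sup_{x\in W}\int\big[(f_\xi+r)(u)-(f_\xi+r)(x)\big]\,d\nu(\xi).\tag{3.1}$$
The functional $\phi$ is nonnegative, positively homogeneous and subadditive, and $\phi(P)=0$. By continuity and separability, it is a countable supremum of linear functionals, so the conditional Jensen inequality applies.

Let $Q$ be as in Definition 2.3. Averaging over the weights, and using subadditivity for the upper bound, gives
$$B_m(r)=\mathbb E\,\phi\Big(\frac1m\sum_i\delta_{\xi_i}\Big)\le\mathbb E\phi(Q)\le B_1(r)<\infty .\tag{3.2}$$

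*Step 1: the gain from $k$ observations.* Generate the observations as $\xi_{I_1},\xi_{I_2},\dots$, where the indices are drawn independently from $p$. We reveal the indices as well, which can only help the method.

Let $n_i$ count the occurrences of $i$ among the first $k$ indices. The posterior mean of $p_i$ is $(1+n_i)/(m+k)$, and unseen atoms still have law $P$. Hence the posterior mean of $Q$ is
$$Q_k=\frac1{m+k}\Big(\sum_{i:\,n_i\ge1}(1+n_i)\,\delta_{\xi_i}+\#\{i:n_i=0\}\,P\Big).$$
By Jensen's inequality, $v_k=\mathbb E\phi(Q_k)$ is nondecreasing in $k$. Conditioning on the observations and on the randomness of $A$, we find
$$\mathbb E_Q\operatorname{err}(A,Q,r)=\mathbb E\phi(Q)-\mathbb E\big[(F_Q+r)(u)-(F_Q+r)(A)\big]\ge\mathbb E\phi(Q)-v_n .\tag{3.3}$$
It remains to prove $v_n\le\frac12\mathbb E\phi(Q)$.

*Step 2: independent counts.* After $k$ observations, the count vector is independent of the atoms and uniform on the nonnegative integer vectors with sum $k$.

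Let $q=1/200$. Take independent variables $N_1,\dots,N_m$, also independent of the atoms, with $\mathbb P(N_i=k)=(1-q)q^k$ for $k\ge0$. Conditional on $T=\sum_iN_i=k$, they have the same uniform law. Put
$$U=\#\{i:N_i=0\},\qquad\nu=\sum_{i:\,N_i\ge1}(1+N_i)\,\delta_{\xi_i}+UP .$$
Then
$$\mathbb Ev_T=\mathbb E\,\frac{\phi(\nu)}{m+T}\le\frac1m\mathbb E\phi(\nu).\tag{3.4}$$

*Step 3: a coupling.* We realize the $N_i$ on a new probability space. Let $Y_1,\dots,Y_m$ be independent standard exponential variables, independent of the atoms. Given $Y_i=y$, set $N_i=k\ge1$ with probability
$$(1-q)\,q^k\,e^{3k+2}\,\mathbf 1_{\{y\ge3k+2\}},$$
and set $N_i=0$ otherwise, independently for each $i$. These probabilities sum to at most $qe^5/(1-qe^3)<1$.

Integration over $y$ shows that $N_i$ has the required geometric law. Moreover,
$$\mathbb E[Y_i\mid N_i=k]=3(k+1)\quad(k\ge1),\qquad\gamma:=\mathbb E[Y_i\mid N_i=0]\le\frac1{1-q}<3 .$$
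Condition on all $N_i$ and on the atoms with $N_i\ge1$. The conditional mean of $\sum_iY_i\delta_{\xi_i}$ is then the nonnegative measure $\nu'=3\nu-(3-\gamma)UP$. Since $\phi(P)=0$, subadditivity gives $3\phi(\nu)\le\phi(\nu')$.

The vector $Y/\sum_iY_i$ is uniform on the simplex and independent of $\sum_iY_i$. Therefore
$$3\,\mathbb E\phi(\nu)\le\mathbb E\phi(\nu')\le\mathbb E\,\phi\Big(\sum_iY_i\delta_{\xi_i}\Big)=m\,\mathbb E\phi(Q).$$
With (3.4), this yields $\mathbb Ev_T\le\frac13\mathbb E\phi(Q)$.

*Step 4: conclusion.* We have $\mathbb ET=mq/(1-q)\ge5n$ and $\operatorname{Var}T=mq/(1-q)^2\le5.1n$. Chebyshev's inequality gives $\mathbb P(T<n)\le5.1/(16n)<1/3$. Since $v_k$ is nonnegative and nondecreasing,
$$\tfrac23v_n\le\mathbb Ev_T\le\tfrac13\mathbb E\phi(Q).$$
Together with (3.2) and (3.3), this proves the claim. ∎

### 3.3. Convergence Analysis

We can now state the main result.

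**Theorem 3.4.** Consider a convex SOP such that $W$ has diameter at most $R$ and $F$ is $G$-Lipschitz. Let $0<\varepsilon<GR$, $n\ge1$ and $K\ge2$. Run Algorithm 1 with
$$m=1000n,\qquad\alpha_0=R^2/\varepsilon,\qquad J=\lceil2\log_K(GR/\varepsilon)\rceil .$$

1. For every family $\mathcal F$ that contains the sampled functions,
$$\mathbb ED(w_J)\le\varepsilon+2J\sup_{\ell\in X^*}\mathcal E_n(P,\ell)\le\varepsilon+2J\,\mathcal E_n(\mathcal F).$$
2. For $t>0$, let $\eta(t)=\sup\{\mathcal E_n(P,r_{\alpha,w}):M_\alpha(w)\le t\}$. Then
$$\mathbb P\big(D(w_J)>t+\varepsilon/2\big)\le\frac{\varepsilon/2+2KJ\,\eta(t)}t .$$

*Proof.* Write $M_j=M_{\alpha_j}(w_j)$. Inserting $w^\star$ gives $M_0\le\varepsilon/2$. For all $x,w\in W$,
$$F(w)\le F(x)+G\|x-w\|_X\le F(x)+r_{\alpha,w}(x)+\alpha G^2/2 .$$
Since $\alpha_J\le\varepsilon/G^2$, it follows that $D(w_J)\le M_J+\varepsilon/2$.

(1) Applying Lemma 3.2(1) conditionally in each iteration yields
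$$\mathbb ED(w_J)\le\varepsilon+J\beta_m .\tag{3.5}$$
Now use Theorem 3.3 and (2.1).

(2) Let $\tau$ be the first index with $M_\tau>t$. Before time $\tau$, Lemma 3.2(2) and Theorem 3.3 bound each conditional mean increment of $M_j$ by $2K\eta(t)$. Hence $\mathbb EM_{\min(\tau,J)}\le\varepsilon/2+2KJ\eta(t)$. Markov's inequality bounds $\mathbb P(\tau\le J)$ as claimed. ∎

*Remark.* With $K=2$, both the sample size and the error exceed the benchmark by a logarithmic factor. With $K=\lceil(GR/\varepsilon)^\theta\rceil$ for a fixed $\theta>0$, we have $J\le\lceil2/\theta\rceil$. The factor in the error is then constant, at the price of $O(Kn)$ samples. The second item is local: it involves only regularized problems whose minimizers have gap at most $t$.

In finite dimensions, the Lipschitz assumption can be dropped.

**Corollary 3.5.** Let $W\subset\mathbb R^d$ be a convex body, $0<\varepsilon<1$, and $J=\lceil\log_2(d^2/\varepsilon^3)\rceil$. There is a method with $2000nJ$ samples, depending only on $W$, $n$ and $\varepsilon$, such that
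$$\mathbb ED(\widehat w)\le2\varepsilon+2J\,\mathcal E_n(\mathcal F)$$
for every family $\mathcal F$ of continuous convex functions $W\to[0,1]$ and every distribution on it.

*Proof.* By John's theorem, we may choose coordinates in which $W$ contains the Euclidean unit ball and lies in the concentric ball of radius $d$. Run Algorithm 1 with $K=2$, $m=1000n$, $w_0=0$ and $\alpha_0=d^2/(2\varepsilon)$. As above, $\mathbb EM_J\le\varepsilon+2J\mathcal E_n(\mathcal F)$.

Let $u$ attain $M_J$. Then $r_{\alpha_J,w_J}(u)\le F(w_J)-F(u)\le1$, so $\|w_J-u\|_X^2\le2\alpha_J\le\varepsilon^2$. Thus $z=(1-\varepsilon)(w_J-u)/\varepsilon$ lies in $W$. Return
$$\widehat w=(1-\varepsilon)w_J=(1-\varepsilon)u+\varepsilon z .$$
Convexity gives $D(\widehat w)\le M_J+\varepsilon$. ∎

The same arguments characterize the minimax error. Let $\beta_m(\mathcal F)$ be the supremum of $\beta_m$ over the finitely supported distributions on $\mathcal F$.

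**Corollary 3.6.** Let $\mathcal F$ consist of convex $G$-Lipschitz functions, and let $R,\varepsilon,K,J$ be as in Theorem 3.4. For all $m,n\ge1$,
$$\tfrac12\beta_{1000n}(\mathcal F)\le\mathcal E_n(\mathcal F),\qquad\mathcal E_{mKJ}(\mathcal F)\le J\beta_m(\mathcal F)+2\varepsilon .$$

*Proof.* The first inequality follows from Theorem 3.3 and (2.1).

For the second, run Algorithm 1 on $f_\xi+\ell$. This problem has the same $\beta_m$, so $\mathbb EM_J\le\varepsilon/2+J\beta_m$. With $r=r_{\alpha_J,w_J}$, return $z=\arg\min(\ell+r)$, and let $u=\arg\min(F+\ell+r)$. Adding the strong convexity inequalities at these two minimizers gives
$$\|z-u\|_X^2/\alpha_J\le F(z)-F(u)\le G\|z-u\|_X .$$
Hence $F(z)-F(u)\le\alpha_JG^2\le\varepsilon$. Since $\ell(z)\le(\ell+r)(u)$, the gap of $z$ is at most $M_J+\varepsilon$. ∎

## 4. Estimates for the Optimism

The analysis may bound the optimism in any convenient geometry, without the algorithm knowing that geometry.

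### 4.1. Bounded Derivatives

Let $W$ be bounded, and let $\mathcal G=-\mathcal G\subset X^*$ be bounded. With independent uniform signs $s_i$, put
$$\operatorname{Rad}_m=\sup_{g_1,\dots,g_m\in\mathcal G}\mathbb E\sup_{x\in W}\frac1m\sum_is_ig_i(x).$$
Let $\mathcal E_n^{\rm lin}=\inf_A\sup_Q\operatorname{err}(A,Q,0)$ be the minimax error for the *linear* losses in $\mathcal G$. No additional linear term appears here.

**Lemma 4.1.** We have $\operatorname{Rad}_{1000n}\le2e\,\mathcal E_n^{\rm lin}$.

*Proof.* Let $m=1000n$, and let $P$ draw a uniform index $i$ and then $\pm g_i$ with a uniform sign. Then $F=0$ and $\widehat F_m=\frac1m\sum_iZ_ig_i$. The law of the signed counts $Z_i$ is invariant under coordinatewise sign changes.

Each index is drawn exactly once with probability at least $1/e$, so $\mathbb E|Z_i|\ge1/e$. Jensen's inequality in the magnitudes $|Z_i|$ gives
$$B_m(0)\ge\frac1e\,\mathbb E\sup_x\frac1m\sum_is_ig_i(x).$$
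By Theorem 3.3, $B_m(0)\le2\mathcal E_n^{\rm lin}$. ∎

**Corollary 4.2.** In Theorem 3.4, suppose that the $f_\xi$ are differentiable with all derivatives in $\mathcal G$. Then
$$\mathbb ED(w_J)\le\varepsilon+11J\,\mathcal E_n^{\rm lin}.$$

*Proof.* If $u$ minimizes $F+\ell$, convexity and first-order optimality give
$$(\widehat F_m+\ell)(x)\ge(\widehat F_m+\ell)(u)+\big(\widehat F_m'(u)-F'(u)\big)(x-u).$$
Symmetrization yields $\beta_m\le2\operatorname{Rad}_m$. Combine this with (3.5) and Lemma 4.1. ∎

In particular, Algorithm 1 matches the worst-case bound of every mirror descent method for the pair $(W,\mathcal G)$, up to the factors $J$.

### 4.2. Strong Convexity in an Unknown Norm

We return to the setting of Section 2.1. A batch need not be strongly convex in the hidden norm, which rules out the usual stability argument. Instead, we replace $F$ by samples one at a time. The part of $F$ that has not yet been replaced supplies the curvature.

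**Lemma 4.3.** Assume (2.2). If $m\ge6V_1\log(2+2\alpha L)$, then
$$B_m(r_{\alpha,w})\le\frac{40\,\big(V_0+V_1M_\alpha(w)\big)}m .$$

*Proof.* See Appendix A. ∎

**Theorem 4.4.** Consider an SOP with hidden constants $V_0,V_1$. Run Algorithm 1 with $K=2$, $\alpha_0=2^J/L$ and $m\ge80V_1J$. Then
$$\mathbb ED(w_J)\le6\kappa\,2^{-J}D(w_0)+\frac{440\,J\,V_0}m .$$

*Proof.* The hypothesis of Lemma 4.3 holds in every iteration. By Lemma 3.2(2),
$$\mathbb EM_{j+1}\le(1+1/J)\,\mathbb EM_j+80V_0/m .$$
Hence $\mathbb EM_J\le e\,(M_0+80JV_0/m)$. Strong convexity gives $M_0\le\kappa2^{-J}D(w_0)$.

Let $u$ attain $M_J$. Smoothness implies $\|F'(u)\|_{X^*}^2\le2LD(u)$. Since $\alpha_J=1/L$, we obtain
$$D(w_J)\le\Big(\sqrt{D(u)}+\sqrt{L/2}\,\|w_J-u\|_X\Big)^2\le2M_J .$$
This proves the claim. ∎

*Remark.* Take $J=\lceil\log_2(12\kappa)\rceil$ and $m=\lceil80JV_1+1760JV_0/\Delta\rceil$. One run then reduces a bound $\Delta$ on the expected gap to $3\Delta/4$. Restarts reach accuracy $\varepsilon\le D(w_0)/2$ with
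$$O\Big(\Big(V_1\log\frac{D(w_0)}\varepsilon+\frac{V_0}\varepsilon\Big)\log^2(2\kappa)\Big)$$
samples. Up to the last factor, this is the usual bound for tuned SGD with the best preconditioner. The convergence is linear under interpolation. By Proposition 2.5, one factor $\log\kappa$ is necessary for a constant reduction of the gap.

### 4.3. Known Norms

If the relevant norm is known, we can use it in the proximal term. In this subsection, minima are read as infima. The proofs of Theorem 3.3 and Lemma 4.1 do not use the inner product, so Lemma 4.1 remains valid.

**Theorem 4.5.** Let $Z\neq\{0\}$ be a separable Banach space, and let $W$ and $\mathcal G$ be the closed unit balls of $Z$ and $Z^*$. There is a constant $C_Z$ such that, for every $N$, some method with $N$ samples satisfies
$$\mathbb ED(\widehat w)\le C_Z\,\mathcal E_N^{\rm lin}$$
for all SOPs whose sampled functions are convex and $1$-Lipschitz on $Z$.

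*Proof.* See Appendix A. ∎

*Remark.* The proof shows that the error tends to zero exactly when $Z$ has Rademacher type greater than one. Sublinear online regret on the unit ball requires superreflexivity (Sridharan and Tewari, 2010). In the nonreflexive space of type 2 constructed by James (1978), the stochastic problem is therefore solvable although no mirror descent method has sublinear worst-case regret.

## 5. Practical Aspects

### 5.1. Initialization

In Theorem 3.4, the step sizes only have to sweep the interval $[\varepsilon/G^2,R^2/\varepsilon]$. Overestimating $G$ or $R$ by a factor $c$ adds $O(\log c)$ iterations. Given a budget of $N$ samples, one takes the largest admissible batch size $m\le N/(KJ)$. No variance or convexity parameter is needed.

### 5.2. Inexact Steps

If each implicit step is solved to accuracy $\delta$ in value, the proof of Lemma 3.2(1) acquires one additional term $\delta$. Thus $\delta=\varepsilon/J$ changes (3.5) by $\varepsilon$. For $G$-Lipschitz samples, this accuracy takes $O(G^2R^2/\delta^2)$ proximal subgradient iterations on the stored batch. The number of evaluations and projections is therefore polynomial, and a good preconditioner can still reduce it substantially.

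## 6. Discussion

For convex sampled functions, the optimism of the empirical minimum determines the minimax error up to logarithmic factors. Averaged implicit steps attain this error without knowing the problem class or its geometry. Beyond these factors, the benefit of a preconditioner is computational.

We do not know whether the factors $J$ in Theorem 3.4 can be removed. A gap between $\log\kappa$ and $\log^2\kappa$ also remains in Section 4.2. The numerical constants have not been optimized, and the method has not been tested experimentally.

## Appendix A. Proofs of the Auxiliary Results

### Proof of Proposition 2.5

Let $(u,a_1,\dots,a_{d-1})$ be a uniformly random orthonormal basis of $\mathbb R^d$. A sample $\xi\subset\{1,\dots,d-1\}$ contains each index independently with probability $1/k$. Set
$$f_\xi(x)=\frac k2\sum_{j\in\xi}\langle a_j,x\rangle^2+\frac12(x_1-1)^2,\qquad F(x)=\frac12\big(|x|^2-\langle u,x\rangle^2\big)+\frac12(x_1-1)^2 .$$
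All samples vanish at $w^\star=u/u_1$, and $\nabla^2f_\xi\preceq k\nabla^2F$. Hence (2.2) holds in the energy norm with $V_0=0$ and $V_1=2k$. SGD in that inner product with step size $1/k$ contracts the expected gap by $1-1/k$.

The extreme eigenvalues of $\nabla^2F$ are $1\pm\sqrt{1-u_1^2}$. Thus $\kappa\le16d$ on the event $\mathcal A=\{u_1^2\ge1/(4d)\}$. The density of $u_1$ is at most $\sqrt{d/(2\pi)}$, so $\mathbb P(\mathcal A)\ge1/2$.

Reveal to the method every $a_j$ that occurs in one of its $N\le\frac k4\log d$ samples. The number $S$ of unrevealed vectors is binomial with parameters $d-1$ and $\pi=(1-1/k)^N\ge d^{-1/2}$. Given this information, $u$ is uniform on the unit sphere of a space of dimension $S+1$. Markov's inequality gives
$$\mathbb P\big(\langle u,\widehat w\rangle^2>|\widehat w|^2/2\big)\le2\,\mathbb E\frac1{S+1}\le\frac2{d\pi}\le\frac18 .$$
Conditional on $\mathcal A$, this probability is at most $1/4$. On the complementary event,
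$$F(\widehat w)\ge\tfrac14\widehat w_1^2+\tfrac12(\widehat w_1-1)^2\ge\tfrac16 .$$
Therefore $\mathbb E[D(\widehat w)\mid\mathcal A]\ge1/8=D(0)/4$, and some basis in $\mathcal A$ has the required property. ∎

### Proof of Lemma 4.3

Let $r=r_{\alpha,w}$ and $u=\arg\min(F+r)$. Put $\psi_i=f_{\xi_i}+r-(F+r)(u)$ and $\Psi=\mathbb E\psi_i$, so that $\Psi\ge0=\Psi(u)$. Let $\sigma^2=V_0+V_1M_\alpha(w)$. Since $D\le M_\alpha(w)+\Psi$, assumption (2.2) gives
$$\mathbb E\|f'_\xi(x)-F'(x)\|_*^2\le\sigma^2+V_1\Psi(x).\tag{A.1}$$

*Choice of weights.* Let $\delta=1/(1+\alpha L)$. For $h\in[0,2/m]$, define backwards
$$z_m=\sqrt{\delta/2},\qquad z_{i-1}=z_i+\min\{h,\ z_i/(5V_1)\}.$$
For $h=2/m$ we have $z_0\ge1$. Indeed, either at least $m/2$ increments equal $h$, or
$$z_0^2\ge\frac\delta2\Big(1+\frac1{5V_1}\Big)^m\ge\frac\delta2\,e^{m/(6V_1)}\ge1 .$$
By continuity, we can choose $h$ such that $z_0^2=z_m^2+\frac12\le1$.

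Put $t_i=z_i^2$ and $p_i=2(t_{i-1}-t_i)$. Then $\sum_ip_i=1$ and $p_i\le t_i/V_1$. Moreover,
$$\sum_i\frac{p_i^2}{t_i}=4\sum_i(z_{i-1}-z_i)^2\Big(1+\frac{z_{i-1}}{z_i}\Big)^2\le4\,(2.2)^2\,h\le\frac{40}m .$$

*Replacement of the mean.* Let $H_i=\sum_{k\le i}p_k\psi_k+t_i\Psi$, so that $\min H_0=0$. Let $x_i$ minimize $\widetilde H_i=H_{i-1}+\frac{p_i}2\Psi$. This point is independent of $\xi_i$.

We have $H_i=\widetilde H_i+p_i(f_{\xi_i}-F)$, and $H_i$ is $t_i$-strongly convex in the hidden norm. Hence
$$\min H_i\ge H_i(x_i)-\frac{p_i^2}{2t_i}\|f'_{\xi_i}(x_i)-F'(x_i)\|_*^2 .$$
Taking the expectation over $\xi_i$ and using (A.1), we obtain
$$\mathbb E_{\xi_i}\min H_i\ge H_{i-1}(x_i)+\Big(\frac{p_i}2-\frac{V_1p_i^2}{2t_i}\Big)\Psi(x_i)-\frac{p_i^2\sigma^2}{2t_i}\ge\min H_{i-1}-\frac{p_i^2\sigma^2}{2t_i}.$$
Summation gives $\mathbb E\min H_m\ge-20\sigma^2/m$.

*Removal of the remainder.* Let $y$ minimize $S=\sum_kp_k\psi_k$, and put $\Gamma=S(u)-S(y)$. Then $\Gamma\ge\|y-u\|_X^2/(2\alpha)$. Since $\Psi$ is $(L+1/\alpha)$-smooth, it follows that $\Psi(y)\le\Gamma/\delta$. Consequently,
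$$\min H_m\le S(y)+\tfrac\delta2\Psi(y)\le S(u)-\Gamma/2 .$$
Since $\mathbb ES(u)=0$, we get $\mathbb E\Gamma\le40\sigma^2/m$.

Finally, $\Gamma=\phi(\sum_kp_k\delta_{\xi_k})$ with $\phi$ from (3.1). The cyclic shifts of $p$ average to the uniform weights and leave the law of $\Gamma$ unchanged. Convexity of $\phi$ therefore gives $B_m(r)\le\mathbb E\Gamma$. ∎

### Proof of Theorem 4.5

We use three classical facts (Diestel, Jarchow and Tonge, 1995, Chapters 11 and 13).

- A Banach space has type greater than one if and only if it does not contain the spaces $\ell_1^k$ almost isometrically.
- This property holds for $Z$ if and only if it holds for $Z^*$.
- The $L^1$ and $L^2$ norms of Rademacher sums are equivalent, with a universal constant (Kahane's inequality).

If $Z$ has no type greater than one, then $\operatorname{Rad}_m=1$ for all $m$. The claim follows from Lemma 4.1 and $D\le2$.

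Now suppose that $Z$ has type $p\in(1,2]$. For independent copies $y^{(k)}$ of a bounded random vector $y$ and any fixed $w$, symmetrization and the type inequality give
$$\mathbb E\Big\|\frac1K\sum_ky^{(k)}-\mathbb Ey\Big\|^2\le C\,K^{2/p-2}\,\mathbb E\|y-w\|^2 ,$$
where $C$ depends only on $Z$. Fix $K$ such that the factor on the right is at most $1/16$.

Define
$$\rho_m=\sup_{g_i\in\mathcal G}\Big(\mathbb E\Big\|\frac1m\sum_{i\le m}s_ig_i\Big\|_*^2\Big)^{1/2}.$$
Then $\rho_m\ge m^{-1/2}$, and $m\rho_m$ is nondecreasing.

For $m$ a power of two, run Algorithm 1 from $w_0=0$ in the norm of $Z$, with batch sizes and step sizes
$$m_j=2^{-j}m,\qquad\alpha_j=8^{-j}/\rho_m,\qquad J=1+\log_2m .$$
Solve the subproblems of iteration $j$ to accuracy $2^{-j}\rho_m$, choosing the solutions from a countable dense subset of $W$.

Condition on $w_j$. Let $y$ be one such solution and $\bar y=\mathbb Ey$. Choose weak-$*$ measurable subgradients $g_\xi\in\partial f_\xi(\bar y)$, which is possible by separability. Let $\zeta$ be their expectation minus their batch mean. Symmetrization gives
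$$\mathbb E\|\zeta\|_*^2\le4\rho_{m_j}^2\le4^{j+1}\rho_m^2 .$$
Both $\zeta$ and $y-\bar y$ have mean zero. The subgradient inequality and Young's inequality therefore yield
$$F(\bar y)\le\mathbb E\widehat F_{m_j}(y)+\mathbb E\,\zeta(y-w_j)\le\mathbb E\widehat F_{m_j}(y)+\frac{\mathbb E\|y-w_j\|^2}{4\alpha_j}+4\cdot2^{-j}\rho_m .$$
By the choice of $K$,
$$\mathbb EM_{j+1}\le D(\bar y)+\frac{\mathbb E\|y-w_j\|^2}{4\alpha_j}\le M_j+5\cdot2^{-j}\rho_m .$$
We also have $M_0\le\rho_m/2$ and $D(w_J)\le M_J+\alpha_J/2\le M_J+\rho_m/2$. Thus $\mathbb ED(w_J)\le11\rho_m$, using fewer than $2Km$ samples.

For $N\ge2K$, choose $m$ with $N/(4K)<m\le N/(2K)$. Then $\rho_m\le4000K\rho_{1000N}$, and Kahane's inequality together with Lemma 4.1 proves the claim. For $N<2K$, the same two results bound $\mathcal E_N^{\rm lin}$ below by a positive constant depending only on $K$, so any output suffices. ∎
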